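\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fd}{\mathcal{F}^{\mathrm{deep}}_L}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{restate}[1]{\medskip\par\noindent\textbf{#1}\ \itshape}{\par}

\title{A Short Proof of the Generalization Bound for Deep RKHM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep RKHM is a composition of matrix-valued functions taken from reproducing kernel Hilbert $C^*$-modules. Hashimoto, Ikeda, and Kadri bounded its generalization error in the operator norm using Rademacher complexity, vector contraction, and Perron--Frobenius operators. We prove their theorem by one application of Hoeffding's inequality, and obtain a smaller bound. As in their statement, the network is fixed before the sample is drawn. We show that this order of quantifiers is necessary: the same inequality can fail to hold for all networks at once. We also give a short proof of a bound that does hold for all networks at once. It contains an unavoidable term of order $\sqrt{(\log d)/n}$ for $d\times d$ outputs and $n$ samples. At confidence level $1-\delta$, it implies the original inequality, with the original constants, whenever $d\le(2/\delta)^8$.
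\end{abstract}

\section{Introduction}
Deep kernel methods build a model by composing functions from reproducing kernel spaces~\cite{bohn,laforgue}. Hashimoto, Ikeda, and Kadri~\cite{hik} took these spaces to be reproducing kernel Hilbert $C^*$-modules (RKHMs) over matrix algebras. The squared error of such a model is a positive semi-definite matrix, and the risk is the operator norm of its expectation. Their main theorem~\cite[Theorem 4.5]{hik} bounds this risk by its empirical counterpart and two error terms.

Bounds in this area are usually obtained through the Rademacher complexity~\cite{bm,mohri}. For shallow RKHMs, it was combined with Maurer's vector-contraction inequality~\cite{maurer} in~\cite{twist}. The proof in~\cite{hik} adds Perron--Frobenius operators to handle the compositions. Later studies estimate Rademacher complexities for other $C^*$-algebra-valued kernels~\cite{spectral} and for deep vector-valued models~\cite{moh1,moh2}. We know of no proof of the main theorem of~\cite{hik} other than the original one.

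In this paper, we show that the theorem is a statement about a single bounded real random variable. The norm of the expected loss is attained at an eigenvector that does not depend on the sample. Testing the empirical loss on that vector can only underestimate its norm. Hoeffding's inequality then finishes the proof.

The theorem is stated for each network separately, and its probability refers to that network. For a trained network, one wants a single event on which the inequality holds for the whole class. We settle this stronger reading as well; see Table~\ref{tab}.

The contributions are the following.
\begin{itemize}
\item We prove the theorem of~\cite{hik} in a few lines, for every depth and under the original assumptions. The proof removes the complexity term and reduces the confidence term (Theorem~\ref{thm:main}).
\item We show that the version for all networks at once is false in general, at every depth (Proposition~\ref{prop:counter}).
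\item We prove that version with an additional logarithmic term, and with no change at all under either of two mild conditions (Theorem~\ref{thm:uniform} and Corollary~\ref{cor}).
\end{itemize}
The first item is the simpler proof, and it does not depend on the other two.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
Scope of the event & Hashimoto et al.~\cite{hik} & This paper\\ \hline
One network, operator norm & Main theorem & Hoeffding only, smaller bound\\
All networks, one direction & Intermediate step & Smaller constants\\
All networks, operator norm & Not proved & False in general, true with $\log d$
\end{tabular}
\caption{Three forms of the generalization bound for deep RKHM.}\label{tab}
\end{table}

\section{Preliminaries}
\subsection{RKHM and Perron--Frobenius operator}
Let $\A=\mathbb{C}^{d\times d}$, with the operator norm $\|\cdot\|_\A$. A kernel $k:\mathcal X\times\mathcal X\to\A$ is \emph{positive definite} if all block matrices $[k(x_i,x_j)]_{i,j}$ are Hermitian positive semi-definite. Put $\phi(x)=k(\cdot,x)$. Finite sums $\sum_i\phi(x_i)c_i$ with $c_i\in\A$ carry the inner product and norm
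\[
\Big\langle\sum_i\phi(x_i)c_i,\sum_j\phi(x'_j)c'_j\Big\rangle=\sum_{i,j}c_i^*k(x_i,x'_j)c'_j,
\qquad \|u\|=\|\langle u,u\rangle\|_\A^{1/2}.
\]
Their completion is the RKHM of $k$ over $\A$. If $k$ takes values in a $C^*$-subalgebra, restricting the coefficients to it gives the RKHM over that subalgebra. We use the reproducing property $v(x)=\langle\phi(x),v\rangle$ and the Cauchy--Schwarz inequality $\|\langle u,v\rangle\|_\A\le\|u\|\|v\|$~\cite[Chapter 1]{lance}.

Given two RKHMs with feature maps $\phi_1,\phi_2$ and a map $f$ between their domains, the \emph{Perron--Frobenius operator} $P_f$, when it exists, is the linear map with $P_f(\phi_1(x)c)=\phi_2(f(x))c$ for all $x$ and all $c\in\A$.

\subsection{Concentration inequalities}
For $\delta\in(0,1)$, put $\tau(\delta)=\sqrt{\log(1/\delta)/(2n)}$. Theorem~\ref{thm:main} uses only the first of the following results.
\begin{itemize}
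\item \emph{Hoeffding's inequality}~\cite{hoeffding}. If $Z_1,\dots,Z_n$ are i.i.d.\ with values in an interval of length $c$, then $\Ex Z_1\le\frac1n\sum_iZ_i+c\,\tau(\delta)$ with probability at least $1-\delta$. It rests on \emph{Hoeffding's lemma}: $\log\Ex e^{\theta Z_1}\le\theta\,\Ex Z_1+\theta^2c^2/8$ for real $\theta$.
\item \emph{McDiarmid's inequality}~\cite{mcdiarmid}. If a real function $\Psi$ of $n$ independent variables changes by at most $c/n$ when any one variable is changed, then $\Psi\le\Ex\Psi+c\,\tau(\delta)$ with probability at least $1-\delta$.
\item \emph{Tropp's inequality}~\cite[Lemma 3.4]{tropp}. Finitely many independent bounded random Hermitian matrices $X_i$ satisfy $\Ex\tr\exp(\sum_iX_i)\le\tr\exp(\sum_i\log\Ex e^{X_i})$.
\end{itemize}

\paragraph{Notation}
Vectors carry the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis. For matrices, $|a|^2=a^*a$, and $a\preceq b$ means that $b-a$ is positive semi-definite. The symbols $\epsilon_1,\dots,\epsilon_n$ denote independent uniform signs. As usual, the functions and suprema that we integrate are assumed measurable. Complete proofs are in Appendix~\ref{app}.

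\section{Deep RKHM}\label{sec:setting}
We recall the setting of~\cite{hik}. Let $L\ge1$, let $\A_0,\dots,\A_L$ be $C^*$-subalgebras of $\A$, and let $k_j:\A_{j-1}\times\A_{j-1}\to\A_j$ be positive definite kernels with feature maps $\phi_j$. Write $\M_j\subseteq\tilde\M_j$ for the RKHMs of $k_j$ over $\A_j$ and over $\A$. Given $B_1,\dots,B_L>0$, let $\F_j$ consist of the $\mathbb R^{d\times d}$-valued functions $f_j\in\M_j$ such that
\[
\|P_{f_j}:\tilde\M_j\to\tilde\M_{j+1}\|_{\mathrm{op}}\le B_j\quad(j<L),\qquad \|f_L\|\le B_L\quad(j=L).
\]
The class of networks is $\Fd=\{f_L\circ\cdots\circ f_1\mid f_j\in\F_j\}$.

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a random pair $(x,y)\in\A_0\times\A_L$, and let $\Ex_n$ denote the average over this sample. The residual of a network $f$ is $g_f(x,y)=f(x)-y$. Throughout, we make the two assumptions of~\cite{hik}: for some $D,E>0$,
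\[
\|k_L(z,z)\|_\A\le D\quad(z\in\A_{L-1}),\qquad \|y\|_\A\le E.
\]
(In~\cite[Theorem 4.5]{hik}, the domain $\A_{L-1}$ of $k_L$ is printed as $\A_0$.) We abbreviate
\[
C=\sqrt D B_L,\qquad R=C+E,\qquad B=B_1\cdots B_L,\qquad T=\sum_{i=1}^n\tr k_1(x_i,x_i).
\]

\section{Generalization Bound}
\subsection{Bound for each network}
The first assertion below is Theorem 4.5 of~\cite{hik}. For $L=1$, it is their Theorem 4.1.

\begin{theorem}\label{thm:main}
Let $\tilde K=4\sqrt2RB$, $\tilde M=6R^2$, and $\delta\in(0,1)$. For any $f\in\Fd$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\big\|\Ex|g_f|^2\big\|_\A\le\big\|\Ex_n|g_f|^2\big\|_\A+\frac{\tilde K}{n}\sqrt T+\tilde M\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
In fact, with probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
\big\|\Ex|g_f|^2\big\|_\A\le\big\|\Ex_n|g_f|^2\big\|_\A+R^2\sqrt{\frac{\log(1/\delta)}{2n}}.
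\end{equation}
\end{theorem}

For the proof, take a unit eigenvector $p$ for the largest eigenvalue of $\Ex|g_f|^2$. The variable $\|g_f(x,y)p\|^2$ lies in $[0,R^2]$. Its mean is the left-hand side of~\eqref{eq:sharp}, and its sample mean is at most $\|\Ex_n|g_f|^2\|_\A$. Thus~\eqref{eq:sharp} follows from Hoeffding's inequality.

\subsection{Bound for all networks at once}\label{sec:uniform}
One may ask whether a longer argument would allow ``for any $f$'' and ``with probability at least $1-\delta$'' to be exchanged in~\eqref{eq:main}. It would not.

\begin{proposition}\label{prop:counter}
Let $L,n\ge1$ and $d=n2^n+1$. There are kernels and a data distribution with $D=E=B_L=1$, $B_j=\sqrt2$ for $j<L$, and $T\le2n$, such that with probability at least $1-e^{-n}$ some $f\in\Fd$ satisfies
\[
\big\|\Ex|g_f|^2\big\|_\A=\tfrac32,\qquad\big\|\Ex_n|g_f|^2\big\|_\A=1.
\]
\end{proposition}

For fixed $L$ and $\delta$, the two error terms in~\eqref{eq:main} are $O(n^{-1/2})$ in this example. Hence the exchanged statement is false for large $n$. Since $\log d=\Theta(n)$, adding a term $o(\sqrt{\log d})/\sqrt n$ does not repair it.

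The obstruction is the fluctuation of $|y|^2$, which does not involve the network. Once this matrix is subtracted, a uniform bound holds, even in the semi-definite order.

\begin{theorem}\label{thm:uniform}
Let $K=(2\sqrt{2\pi}\,C+4E)B$, so that $K\le\tilde K$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\Fd$ satisfies
\begin{equation}\label{eq:uniform}
(\Ex-\Ex_n)\big[|g_f|^2-|y|^2\big]\preceq\Big(\frac Kn\sqrt T+3R^2\tau(\delta)\Big)I.
\end{equation}
\end{theorem}

We derive Theorem~\ref{thm:uniform} from two lemmas. The first is the only place where the hidden layers enter. It uses the representation of a network by Perron--Frobenius operators from~\cite{hik}, but it bounds a matrix norm, so no direction $p$ has to be fixed.

\begin{lemma}\label{lem:linear}
Fix $x_1,\dots,x_n$ and $\gamma\ge0$. If $a_1,\dots,a_n$ are independent centered random matrices in $\A$ with $\Ex a_ia_i^*\preceq\gamma^2I$, then
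$\Ex\sup_{f\in\Fd}\|\sum_ia_i^*f(x_i)\|_\A\le\gamma B\sqrt T$.
\end{lemma}

The second is a special case of Maurer's inequality~\cite{maurer}. We include his argument, which extends that of Meir and Zhang~\cite{meir} and is brief for Gaussian vectors.

\begin{lemma}\label{lem:square}
Let $v_1,\dots,v_n$ map a nonempty set into the centered ball of radius $C$ in $\mathbb R^d$, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ $\mathcal N(0,2\pi C^2I)$. Then
$\Ex\sup_s\sum_i\epsilon_i\|v_i(s)\|^2\le\Ex\sup_s\sum_i\xi_i^*v_i(s)$.
\end{lemma}

Adding $|y|^2$ back gives bounds for the risk itself.

\begin{corollary}\label{cor}
Let $\delta\in(0,1)$. For each of the following statements, there is an event of probability at least $1-\delta$ on which it holds for all $f\in\Fd$.
\begin{enumerate}
\item[(a)] For a unit vector $p$ fixed in advance,
$\Ex\|g_fp\|^2\le\Ex_n\|g_fp\|^2+\frac Kn\sqrt T+4R^2\tau(\delta/2)$.
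\item[(b)] $\|\Ex|g_f|^2\|_\A\le\|\Ex_n|g_f|^2\|_\A+\frac Kn\sqrt T+3R^2\tau(\delta/2)+E^2\tau(\delta/(2d))$.
\item[(c)] Inequality~\eqref{eq:main}, provided that either $d\le(2/\delta)^8$, or $E^2\log d\le5B^2\tr k_1(z,z)$ for all $z\in\A_0$.
\end{enumerate}
\end{corollary}

\begin{example}
The first condition in (c) covers $d\le256$ for every $\delta$, and $d\le6\times10^{12}$ for $\delta=0.05$. The second covers every $d$ if $E\le3B$ and $k_1=\tilde kI$ for a scalar kernel with $\tilde k(z,z)=1$, such as the Gaussian or Laplacian kernel.
\end{example}

\section{Connection and Comparison with Existing Studies}
\subsection{Comparison to the original proof}
The proof in~\cite{hik} fixes a unit vector $p$ and has three steps. It applies the uniform Rademacher bound~\cite[Theorem 3.3]{mohri}, which rests on symmetrization and McDiarmid's inequality. It removes the loss by vector contraction with constant $\sqrt2$, which rests on the sharp Khintchine inequality. It then estimates the remaining complexity using a semi-inner product depending on $p$, the Perron--Frobenius operators, and an operator inequality for Hilbert modules~\cite[Proposition 1.2]{lance}. Our proof of Theorem~\ref{thm:main} uses none of these steps. It keeps only the bound $\|f(x)\|_\A\le C$ and the idea of testing on a vector.

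The three steps produce an event that is uniform in $f$ but depends on $p$. Passing to the operator norm requires choosing $p$ according to $f$, and the uniformity is lost at that point. This passage is valid for the theorem as stated, and Proposition~\ref{prop:counter} shows that it cannot be made uniform. The intermediate result for fixed $p$ is recovered, with smaller constants, in Corollary~\ref{cor}(a).

\begin{remark}
The Rademacher estimate~\cite[Corollary 4.7]{hik} follows from Lemma~\ref{lem:linear} with $a_i=\sigma_ie_1^*$, where the $\sigma_i$ are vectors of independent signs. The proof of the lemma applies $P_{f_{L-1}}\cdots P_{f_1}$ only on the submodule generated by $\phi_1(x_1),\dots,\phi_1(x_n)$. It therefore also gives the refinement~\cite[Proposition 4.6]{hik}, in which the operator is restricted to that submodule.
\end{remark}

\subsection{Connection with kernel PCA and matrix concentration}
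Testing an empirical covariance on population eigenvectors is a familiar device in the analysis of kernel PCA~\cite{shawe,blanchard}. Our observation is that it gives the whole of Theorem~\ref{thm:main}. In Subsection~\ref{sec:uniform}, the symmetrization and the second-moment calculation are the standard ones for kernel classes~\cite{bm,maurer}. The estimate for $|y|^2$ uses the matrix Laplace transform method of Ahlswede and Winter, in Tropp's form~\cite{tropp}. Random diagonal matrices are the usual examples showing that this method needs a dimensional factor. In Proposition~\ref{prop:counter}, we combine them with a rank-one network that selects a coordinate missed by the sample.

\section{Conclusion and Limitations}
The generalization bound of~\cite{hik} follows from Hoeffding's inequality along one eigenvector. Like the original statement, Theorem~\ref{thm:main} concerns a network chosen independently of the sample. For a trained network, Corollary~\ref{cor} should be used. Its proof still needs symmetrization and contraction, and it is there that the Perron--Frobenius norms matter. The order $\sqrt{(\log d)/n}$ of the additional term cannot be improved in general, but we have not optimized the constants or the conditions in Corollary~\ref{cor}(c).

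\appendix
\section{Proofs}\label{app}
\subsection{The main theorem}

\begin{restate}{Theorem~\ref{thm:main}}
For any $f\in\Fd$, inequalities~\eqref{eq:main} and~\eqref{eq:sharp} hold with probability at least $1-\delta$.
\end{restate}
\begin{proof}
Let $z=f_{L-1}\circ\cdots\circ f_1(x)$, with $z=x$ if $L=1$. Then
\begin{equation}\label{eq:bounded}
\|f(x)\|_\A=\|\langle\phi_L(z),f_L\rangle\|_\A\le\|k_L(z,z)\|_\A^{1/2}\|f_L\|\le C,
\end{equation}
so $\|g_f(x,y)\|_\A\le R$. Let $p\in\mathbb C^d$ be a unit eigenvector for the largest eigenvalue of the deterministic matrix $\Ex|g_f|^2\succeq0$. The variables $Z_i=\|g_f(x_i,y_i)p\|^2$ are i.i.d., lie in $[0,R^2]$, and satisfy
\[
\Ex Z_1=p^*\big(\Ex|g_f|^2\big)p=\big\|\Ex|g_f|^2\big\|_\A,\qquad
\frac1n\sum_{i=1}^nZ_i=p^*\big(\Ex_n|g_f|^2\big)p\le\big\|\Ex_n|g_f|^2\big\|_\A.
\]
Hoeffding's inequality gives~\eqref{eq:sharp}. This implies~\eqref{eq:main}, since $\tilde K\sqrt T\ge0$ and $R^2\tau(\delta)\le\tilde M\tau(\delta/2)$.
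\end{proof}

\subsection{The results for all networks at once}

\begin{restate}{Proposition~\ref{prop:counter}}
With the stated parameters, there is an example in which, with probability at least $1-e^{-n}$, some network has risk $3/2$ and empirical risk $1$.
\end{restate}
\begin{proof}
Take $\A_j=\A$ for all $j$, and use in every layer the kernel
\[
k(z,z')=\tfrac12\big(1+e^{-\tr|z-z'|^2}\big)\,a,\qquad a=\operatorname{diag}(1,1/d,\dots,1/d).
\]
This is a strictly positive definite scalar kernel times an invertible matrix, so it meets the sufficient condition of~\cite{hik} for well-defined Perron--Frobenius operators. We have $k(z,z)=a$, $\|a\|_\A=1$, and $\tr a\le2$.

For $u=\sum_i\phi(z_i)c_i$ and $c=\sum_ic_i$, positive definiteness of the Gaussian kernel gives
\[
\langle u,u\rangle\succeq\tfrac12c^*ac=\tfrac12\langle\phi(0)c,\phi(0)c\rangle.
\]
Thus the operator $P_0:u\mapsto\phi(0)c$ of the zero function has norm at most $\sqrt2$, and $0\in\F_j$ for $j<L$. For $2\le m\le d$, the function $\phi(0)e_1e_m^*$ is real-valued and has norm $1$. Let $f^{(m)}\in\Fd$ have this last layer, with all earlier layers zero. Then $f^{(m)}(0)=ae_1e_m^*=e_1e_m^*$.

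Let $x=0$ and $y=\operatorname{diag}(0,b_2,\dots,b_d)$, where the $b_m$ are independent and uniform on $\{0,1\}$. Since $ye_1=0$ and $y^2=y$,
\[
|f^{(m)}(x)-y|^2=e_me_m^*+y.
\]
The expectation of this diagonal matrix has norm $3/2$. If $b_m=0$ in all $n$ samples, its sample mean has norm $1$. Such an $m$ exists with probability $1-(1-2^{-n})^{d-1}\ge1-e^{-n}$.
\end{proof}

\begin{restate}{Lemma~\ref{lem:linear}}
For independent centered $a_i$ with $\Ex a_ia_i^*\preceq\gamma^2I$, we have $\Ex\sup_f\|\sum_ia_i^*f(x_i)\|_\A\le\gamma B\sqrt T$.
\end{restate}
\begin{proof}
Put $u=\sum_i\phi_1(x_i)a_i\in\tilde\M_1$. For every network, the matrix $\sum_ia_i^*f(x_i)=\langle P_{f_{L-1}}\cdots P_{f_1}u,f_L\rangle$ has norm at most $B\|u\|$. Since the $a_i$ are independent and centered,
\[
(\Ex\|u\|)^2\le\Ex\|\langle u,u\rangle\|_\A\le\Ex\tr\langle u,u\rangle=\sum_i\tr\big(k_1(x_i,x_i)\,\Ex a_ia_i^*\big)\le\gamma^2T.\qedhere
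\]
\end{proof}

\begin{restate}{Lemma~\ref{lem:square}}
If $\|v_i(s)\|\le C$ and the $\xi_i$ are i.i.d.\ $\mathcal N(0,2\pi C^2I)$, then $\Ex\sup_s\sum_i\epsilon_i\|v_i(s)\|^2\le\Ex\sup_s\sum_i\xi_i^*v_i(s)$.
\end{restate}
\begin{proof}
Vectors $v,w$ of norm at most $C$ satisfy $\|v\|^2-\|w\|^2\le2C\|v-w\|=\Ex|\xi_i^*(v-w)|$. Hence, for any bounded real function $b$,
\begin{align*}
2\,\Ex\sup_s\big(b(s)+\epsilon_i\|v_i(s)\|^2\big)
&=\sup_{s,t}\big(b(s)+b(t)+\|v_i(s)\|^2-\|v_i(t)\|^2\big)\\
&\le\Ex\sup_{s,t}\big(b(s)+b(t)+|\xi_i^*(v_i(s)-v_i(t))|\big)\\
&=2\,\Ex\sup_s\big(b(s)+\xi_i^*v_i(s)\big).
\end{align*}
In the last step, symmetry in $s,t$ removes the absolute value, and $-\xi_i$ has the law of $\xi_i$. Apply this for $i=1,\dots,n$ in turn, conditioning on the other variables and taking for $b$ the sum of the other terms.
\end{proof}

\begin{restate}{Theorem~\ref{thm:uniform}}
With probability at least $1-\delta$, inequality~\eqref{eq:uniform} holds for every $f\in\Fd$.
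\end{restate}
\begin{proof}
For $f\in\Fd$ and a unit vector $p\in\mathbb C^d$, put
\[
h_{f,p}(x,y)=\|g_f(x,y)p\|^2-\|yp\|^2=\|f(x)p\|^2-2\operatorname{Re}\big(p^*y^*f(x)p\big).
\]
The first expression is at least $-E^2$. By~\eqref{eq:bounded}, the second is at most $C^2+2CE$. So all these functions take values in one interval of length $R^2$. Define
\[
\Delta=\sup_{f,p}(\Ex-\Ex_n)h_{f,p},\qquad
\rho=\Ex_\epsilon\sup_{f,p}\frac1n\sum_i\epsilon_ih_{f,p}(x_i,y_i).
\]
If $(x_i',y_i')_i$ is an independent copy of the sample, Jensen's inequality and symmetry give
\[
\Ex\Delta\le\Ex\sup_{f,p}\frac1n\sum_i\epsilon_i\big(h_{f,p}(x_i',y_i')-h_{f,p}(x_i,y_i)\big)\le2\,\Ex\rho.
\]
Changing one sample point changes $\Delta-2\rho$ by at most $3R^2/n$. By McDiarmid's inequality, $\Delta\le2\rho+3R^2\tau(\delta)$ with probability at least $1-\delta$.

It remains to show that $2n\rho\le K\sqrt T$ for every fixed sample. The matrix $\sum_i\epsilon_i|f(x_i)|^2$ is real symmetric, so its quadratic form is maximized at a real unit vector. Therefore
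\[
n\rho\le\Ex_\epsilon\sup_{f}\sup_{p\in\mathbb R^d,\,\|p\|=1}\sum_i\epsilon_i\|f(x_i)p\|^2
+2\,\Ex_\epsilon\sup_f\Big\|\sum_i\epsilon_iy_i^*f(x_i)\Big\|_\A.
\]
By Lemma~\ref{lem:linear} with $a_i=\epsilon_iy_i$, the second term is at most $2EB\sqrt T$. For the first term, apply Lemma~\ref{lem:square} with $v_i(f,p)=f(x_i)p$, and put $a_i=\xi_ie_1^*$. Then
\[
\sum_i\xi_i^*f(x_i)p=e_1^*\Big(\sum_ia_i^*f(x_i)\Big)p,\qquad \Ex a_ia_i^*=2\pi C^2I,
\]
so Lemma~\ref{lem:linear} bounds the first term by $\sqrt{2\pi}\,CB\sqrt T$. The two bounds add up to $K\sqrt T/2$.
\end{proof}

\begin{restate}{Corollary~\ref{cor}}
Each of (a), (b), and (c) holds for all $f\in\Fd$ on an event of probability at least $1-\delta$.
\end{restate}
\begin{proof}
We apply Theorem~\ref{thm:uniform} with $\delta/2$, and use the remaining $\delta/2$ for $|y|^2$.

(a) By Hoeffding's inequality, $(\Ex-\Ex_n)\|yp\|^2\le E^2\tau(\delta/2)$ with probability at least $1-\delta/2$. Add this to~\eqref{eq:uniform} tested on $p$, and use $E\le R$.

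(b) Let $Y_i=|y_i|^2/E^2$, $S=\Ex Y_1$, and $\theta>0$. Since $0\preceq Y_i\preceq I$, convexity gives $e^{-\theta Y_i}\preceq I-(1-e^{-\theta})Y_i$. Hence
\[
\log\Ex e^{-\theta Y_i}\preceq\log\big(I-(1-e^{-\theta})S\big)\preceq-\theta S+\tfrac{\theta^2}8I.
\]
The first step is the operator monotonicity of the logarithm. The second is Hoeffding's lemma for Bernoulli variables whose means are the eigenvalues of $S$. Apply Tropp's inequality to $X_0=n\theta S$ and $X_i=-\theta Y_i$. Since $\tr\exp$ is monotone, Markov's inequality gives
\[
\mathbb P\Big(\lambda_{\max}\Big(S-\frac1n\sum_{i=1}^nY_i\Big)\ge t\Big)
\le e^{-n\theta t}\,\Ex\tr\exp\Big(\sum_{i=0}^nX_i\Big)\le d\,e^{-n\theta t+n\theta^2/8}.
\]
For $t=\tau(\delta/(2d))$ and $\theta=4t$, the right-hand side is $\delta/2$. Outside this event, $(\Ex-\Ex_n)|y|^2\preceq E^2tI$. Add this to~\eqref{eq:uniform}, move $\Ex_n|g_f|^2$ to the right, and take largest eigenvalues.

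(c) We work on the event of (b). If $d\le(2/\delta)^8$, then $\tau(\delta/(2d))\le3\tau(\delta/2)$, and~\eqref{eq:main} follows from $E\le R$ and $K\le\tilde K$. Under the second condition, $E^2\log d\le5B^2T/n$, so
\[
E^2\tau(\delta/(2d))\le E^2\tau(\delta/2)+E^2\sqrt{\frac{\log d}{2n}}\le R^2\tau(\delta/2)+\sqrt{5/2}\,\frac{EB}n\sqrt T.
\]
Both $2\sqrt{2\pi}$ and $4+\sqrt{5/2}$ are less than $4\sqrt2$. Thus $K+\sqrt{5/2}\,EB\le\tilde K$, and~\eqref{eq:main} follows again.
\end{proof}

\end{document}
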